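# Weighted Potential Multi-Leader-Common-Follower Games with Pessimistic Leaders: Generic Viscosity Solutions and Sharp Variation Bounds

Claude

*Autonomous unpublished manuscript*

We consider weighted potential games with one follower and finitely many pessimistic leaders, whose strategy sets are compact and finite-dimensional. A smooth example shows that a viscosity solution independent of the sequence of tolerances may not exist under the assumptions of Lignola and Morgan. We prove that a unique one exists, and attracts all approximate solutions, once the leaders' costs are tilted by any vector outside countably many DC hypersurfaces. The regularized potentials need only be finite, bounded below, nested and pointwise convergent; if they are not lower semicontinuous, their lower semicontinuous hulls are minimized. For tilts uniform on a cube, the approximate solutions satisfy a crossing inequality of Doob type, and have finite expected $\psi$-variation for every convex gauge with $\int_0^1\psi(s)s^{-3}ds<\infty$. The class of exceptional sets and the integral condition are both optimal.

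Keywords: Two-stage game, weighted potential game, pessimistic behavior, viscosity solution, crossing inequality.

2020 Mathematics Subject Classification: 91A65, 91A14, 49J53, 26B25.

## 1. Introduction

In a Multi-Leader-Common-Follower game (CF game), $k$ leaders act non-cooperatively, and one follower then solves a minimization problem depending on their choices. A pessimistic leader evaluates each strategy profile by the follower's optimal response that is worst for him. Equilibria may fail to exist [14], even in weighted potential games [11, Example 3.10]. The work closest to ours falls into three groups:

- ▷ papers reducing the search for an equilibrium to the minimization of a potential [8];
- ▷ papers allowing the follower a tolerance $\varepsilon$ and letting $\varepsilon\to0$, with one leader [13], [10], several leaders [11], or several leaders and followers [12];
- ▷ papers on the stability of optimizers under random linear perturbations [6], [1], [2].

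The main result of Lignola and Morgan [11, Theorem 3.14] asserts that weighted potential CF games have a *viscosity solution* under compactness, continuity and convexity assumptions. By definition, this is a point approached by approximate solutions along a subsequence of *every* vanishing sequence of tolerances. The proof in [11] produces a point that depends on the sequence. Example 2.4 shows that the dependence cannot be removed, so the theorem is false as literally stated.

We add linear terms $p$ to the leaders' costs. Theorem 3.2 then gives the following, for every regularization that is admissible in the sense of Definition 2.1.

1. For every $p$, including $p=0$, the sequence-dependent conclusion of [11] holds.
2. For $p$ outside countably many DC hypersurfaces, the sequence-independent conclusion holds, with uniqueness and convergence of the whole family.
3. For $p$ uniform on a cube, the entire path of approximate solutions obeys explicit crossing, jump and variation bounds. In particular, its $r$-variation is almost surely finite for every $r>2$.

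Admissibility requires no convexity and no continuity in the leaders' strategies. In that generality approximate solutions minimize a lower semicontinuous hull; under the assumptions of [11] they are exactly those of [11]. Section 4 shows that the exceptional sets in (2) and the variation bounds in (3) are optimal.

Points (1) and (2) rest on classical convex analysis and on a theorem of Zajíček [16]. The main contribution is (3), together with Section 4. The form of our bounds is modelled on the martingale inequalities of Doob [3] and Lépingle [9], although no martingale is present. Varying one coordinate of the perturbation at a time is a device used by Agarwal, Gonen and Hazan [1], who compare the minimizers of two prescribed objectives. Bubeck et al. [2] use nestedness to bound the movement of the *average* support point of a family of convex bodies. Our bounds concern each path separately, with tolerances that may depend on $p$. We know of no earlier estimate of this kind.

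Section 2 contains the setting and the counterexample, Section 3 the main theorem, and Section 4 the optimality results.

## 2. Setting, regularizations and basic results

Leader $i=1,\dots,k$ chooses $x_i$ in a nonempty compact set $H_i\subset\mathbb R^{m_i}$. Put $H=\prod_iH_i\subset\mathbb R^m$. We write $x^{(j)}$ for the $j$-th scalar coordinate of $x\in\mathbb R^m$ and $\|\cdot\|$ for the maximum norm.

Let $Y\subseteq\mathbb R^h$, $K:H\rightrightarrows Y$ and $F,L_1,\dots,L_k:H\times Y\to\mathbb R$. The follower minimizes $F(x,\cdot)$ over $K(x)$. His optimal value is $\mu(x)$, and his solution set $\mathcal M(x)$ is assumed nonempty. Leader $i$ minimizes $\sup_{y\in\mathcal M(x)}L_i(x,y)$ with respect to $x_i$.

The game is a *weighted potential game* [11, Proposition 3.6] if
$$L_i(x,y)=\beta_i\Pi(x,y)+\Psi_i(x_{-i}),\qquad \beta_i>0,\quad i=1,\dots,k.$$
We then set $\mathscr P(x)=\sup_{y\in\mathcal M(x)}\Pi(x,y)$.

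**Definition 2.1.** Given maps $\mathcal R^\varepsilon:H\rightrightarrows Y$, $\varepsilon>0$, put $\mathscr P^\varepsilon(x)=\sup_{y\in\mathcal R^\varepsilon(x)}\Pi(x,y)$. The family $(\mathcal R^\varepsilon)$ is an *admissible regularization* if:

(R₁) $\mathcal M(x)\subseteq\mathcal R^\delta(x)\subseteq\mathcal R^\varepsilon(x)$ for all $x\in H$ and $0<\delta\le\varepsilon$;

(R₂) $\mathscr P$ is bounded below, each $\mathscr P^\varepsilon$ is finite, and $\mathscr P^\varepsilon(x)\to\mathscr P(x)$ as $\varepsilon\to0$ for all $x\in H$.

The basic examples are the map used in [11] and its strict version, which goes back to [13] (see also [10]):
$$\mathcal M^\varepsilon(x)=\{y\in K(x):F(x,y)\le\mu(x)+\varepsilon\},\qquad \widetilde{\mathcal M}^\varepsilon(x)=\{y\in K(x):F(x,y)<\mu(x)+\varepsilon\}.$$

For comparison, the assumptions of [11, Theorem 3.14] are:

(i) $H$ and $Y$ are compact;

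(ii) $K$ is closed, lower semicontinuous and convex-valued;

(iii) $F$ is continuous;

(iv) $F(x,\cdot)$ is strictly quasi-convex on $K(x)$: on the open segment joining two points with different values, it is smaller than the larger value;

(v) $\Pi$ is lower semicontinuous;

(vi) each $x\in H$ is the limit of a sequence $(x_n)$ in $H$ such that $\limsup_n\Pi(x_n,y_n)\le\Pi(x,y)$ whenever $y_n\to y$ in $Y$.

**Proposition 2.2.**

(1) *Assume that $\Pi$ is bounded below and that, for each $x$, the set $K(x)$ is compact, $F(x,\cdot)$ is lower semicontinuous and $\Pi(x,\cdot)$ is upper semicontinuous. Then $(\mathcal M^\varepsilon)$ and $(\widetilde{\mathcal M}^\varepsilon)$ are admissible.*

(2) *If* (i), (iii), (v) *hold and $K$ is closed and lower semicontinuous, then the functions $\mathscr P^\varepsilon$ associated with $\widetilde{\mathcal M}^\varepsilon$ are lower semicontinuous.*

(3) *Assumptions* (i)–(vi) *imply those of* (1) *and* (2), *and under them the two regularizations give the same functions $\mathscr P^\varepsilon$.*

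**Proof.** (1) Condition (R₁) is clear. The function $\Pi(x,\cdot)$ attains its maximum on each compact set $\mathcal M^\varepsilon(x)$. Let $y_n$ be a maximizer for $\varepsilon=1/n$. A subsequence converges to some $y\in\mathcal M(x)$, so $\lim_{\varepsilon\to0}\mathscr P^\varepsilon(x)\le\Pi(x,y)\le\mathscr P(x)$. This proves (R₂) for $\mathcal M^\varepsilon$. The strict case follows from $\mathcal M\subseteq\widetilde{\mathcal M}^\varepsilon\subseteq\mathcal M^\varepsilon$.

(2) The function $\mu$ is continuous by Berge's maximum theorem. Let $x_n\to x$ and $y\in\widetilde{\mathcal M}^\varepsilon(x)$, and choose $y_n\in K(x_n)$ with $y_n\to y$. Eventually $y_n\in\widetilde{\mathcal M}^\varepsilon(x_n)$, so $\liminf_n\mathscr P^\varepsilon(x_n)\ge\Pi(x,y)$. Take the supremum over $y$.

(3) Among the assumptions, only the upper semicontinuity of $\Pi(x,\cdot)$ needs proof. Let $y_l\to y$, and take $(x_n)$ from (vi). By (v), there are $n_1<n_2<\cdots$ with $\Pi(x_{n_l},y_l)\ge\Pi(x,y_l)-1/l$. Apply (vi) to the sequence equal to $y_l$ at $n=n_l$ and to $y$ elsewhere. This gives $\limsup_l\Pi(x,y_l)\le\Pi(x,y)$.

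Finally, let $y\in\mathcal M^\varepsilon(x)\setminus\widetilde{\mathcal M}^\varepsilon(x)$. By (ii) and (iv), the open segment from $y$ to a point of $\mathcal M(x)$ lies in $\widetilde{\mathcal M}^\varepsilon(x)$. By (v), $\Pi(x,y)$ is at most the supremum of $\Pi(x,\cdot)$ on that segment. □

For $p=(p_1,\dots,p_k)\in\mathbb R^m$, let $CF(p)$ be the game with costs $L_i+\beta_i\langle p_i,x_i\rangle$. Each leader thus pays an additional linear cost on his own strategy. This game has weighted potential $\Pi+\langle p,x\rangle$. Denoting by $\operatorname{cl}$ the lower semicontinuous hull on $H$, we set
$$v_\varepsilon(p)=\inf_{x\in H}\{\mathscr P^\varepsilon(x)+\langle p,x\rangle\},\qquad \mathcal S^\varepsilon(p)=\operatorname*{argmin}_{x\in H}\{\operatorname{cl}\mathscr P^\varepsilon(x)+\langle p,x\rangle\}.$$
We define $v(p)$ and $\mathcal S(p)$ in the same way from $\mathscr P$. For an admissible regularization, $v_\varepsilon$ and $v$ are finite and concave, hence continuous. The sets $\mathcal S^\varepsilon(p)$ and $\mathcal S(p)$ are nonempty, and the corresponding minima equal $v_\varepsilon(p)$ and $v(p)$.

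The points of $\mathcal S^\varepsilon(p)$ are the *approximate solutions*. If $\mathscr P^\varepsilon$ is lower semicontinuous, as in Proposition 2.2(2), they are Nash equilibria of the regularized game. In that case, at such a point, leader $i$ can gain at most $\beta_i(v_\varepsilon(p)-v(p))$ by deviating in the unregularized game $CF(p)$.

**Definition 2.3.** A point $\bar x\in H$ is a *viscosity solution* of $CF(p)$ if, for every sequence $\varepsilon_n\downarrow0$, there is a sequence $(x_n)$ such that:

(V₁) a subsequence of $(x_n)$ converges to $\bar x$;

(V₂) $x_n\in\mathcal S^{\varepsilon_n}(p)$ for every $n$;

(V₃) $v_{\varepsilon_n}(p)\to v(p)$.

For $p=0$ and $\mathcal R^\varepsilon=\mathcal M^\varepsilon$, under (i)–(vi), this is exactly [11, Definition 3.12].

Most of our examples have a common form. We call a game *elementary* if
$$Y=K(x)=[0,1],\qquad F(x,y)=y,\qquad L_1=\dots=L_k=\Pi,\qquad\mathcal R^\varepsilon=\mathcal M^\varepsilon,$$
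where $\Pi$ is lower semicontinuous, and is continuous and nondecreasing in $y$. An elementary game satisfies (i)–(vi), and $\mathscr P^\varepsilon=\Pi(\cdot,\varepsilon)$ for $\varepsilon\le1$.

**Example 2.4.** Let $H_1=H_2=[-1,1]$ and
$$\Pi(x,y)=y+x_1w(y)+x_2^2,\qquad w(y)=e^{-1/y}\sin(1/y),\quad w(0)=0.$$
Since $|w'|\le4\sqrt2\,e^{-2}<1$, this defines an elementary game with $C^\infty$ data. We have
$$\mathcal S^\varepsilon(0)=\{(-1,0)\}\ \text{ if }1/\varepsilon\in\tfrac\pi2+2\pi\mathbb N,\qquad \mathcal S^\varepsilon(0)=\{(1,0)\}\ \text{ if }1/\varepsilon\in\tfrac{3\pi}2+2\pi\mathbb N.$$
No point satisfies (V₁) and (V₂) along both sequences. Hence (i)–(vi) do not guarantee a viscosity solution. □

A *DC hypersurface* in $\mathbb R^m$ is, up to a permutation of the coordinates, the graph of a difference of two finite convex functions on $\mathbb R^{m-1}$. Countable unions of such sets are Lebesgue null and meager.

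**Theorem 2.5** (Zajíček [16]). *A subset of $\mathbb R^m$ is contained in the set of points of non-differentiability of some finite convex function on $\mathbb R^m$ if and only if it can be covered by countably many DC hypersurfaces.*

## 3. Viscosity solutions and the variation of approximate solutions

An *$\varepsilon$-chain* for $p$ is a finite sequence $x_0,\dots,x_n$ with
$$x_l\in\mathcal S^{\varepsilon_l}(p),\qquad\varepsilon\ge\varepsilon_0>\dots>\varepsilon_n>0.$$
A *gauge* is a convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. We measure the oscillation of the approximate solutions by three suprema over all $\varepsilon$-chains for $p$:

- $U^\varepsilon_{j,a,b}(p)$, for $a<b$, is the supremum of the $n$ for which $x_0^{(j)},\dots,x_n^{(j)}$ are alternately $\le a$ and $\ge b$, starting on either side (it is $0$ if there is no such chain);
- $N^\varepsilon_\lambda(p)$, for $\lambda>0$, is the supremum of $\#\{l:\|x_l-x_{l-1}\|\ge\lambda\}$;
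- $V^\varepsilon_\psi(p)$, the *$\psi$-variation*, is the supremum of $\sum_l\psi(\|x_l-x_{l-1}\|)$.

These functions are Lebesgue measurable. Indeed, $\operatorname{cl}\mathscr P^\delta(x)$ is the supremum of $\inf_O\mathscr P^\delta$ over the members $O\ni x$ of a countable base of $H$. Each such infimum is monotone in $\delta$, so $\operatorname{cl}\mathscr P^\delta(x)$ is Borel in $(\delta,x)$. Also $v_\delta(p)$ is monotone in $\delta$ and continuous in $p$, hence jointly Borel. Thus $\{(\delta,p,x):x\in\mathcal S^\delta(p)\}$ is Borel. The superlevel sets of the three functions are countable unions of projections of Borel sets, and are therefore measurable [7, Theorem 21.10]. The same argument applies to $N^\varepsilon_\lambda(p)$ as a function of $(\lambda,p)$.

We need the following variant of Banach's indicatrix theorem.

**Lemma 3.1.** *Let $\tau$ be the difference of two nondecreasing functions on $(0,\varepsilon]$, each of oscillation at most $c$. Let $\nu(t)$ be the supremum of the $n$ for which $\tau$ is alternately $\le t$ and $\ge t$ at some points $\varepsilon_0>\dots>\varepsilon_n$. Then, outside a countable set, $\nu$ is bounded by a nonnegative Borel function whose integral over $\mathbb R$ is at most $2c$.*

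**Proof.** Choose finite sets $\mathcal E_1\subset\mathcal E_2\subset\cdots$ whose union $\mathcal E$ is dense in $(0,\varepsilon]$ and contains all discontinuities of $\tau$. Let $\nu_r(t)$ count the pairs of consecutive points of $\mathcal E_r$ whose $\tau$-values have $t$ strictly between them. Then $\int\nu_r\le2c$, and Fatou's lemma gives $\int\liminf_r\nu_r\le2c$.

Discard the numbers $t\in\tau(\mathcal E)$ and the local extreme values of $\tau$. The latter are countably many, since each is the maximum or minimum of $\tau$ on the trace of an interval with rational endpoints.

Take any remaining $t$. Arbitrarily near a point where $\tau\ge t$, there are points where $\tau>t$. These can be chosen in $\mathcal E$, because $\tau$ is continuous off $\mathcal E$. The same holds with the inequalities reversed. So every alternation gives a strict alternation of the same length in $\mathcal E_r$ for large $r$. As $t\notin\tau(\mathcal E)$, we obtain $\nu(t)\le\liminf_r\nu_r(t)$. □

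**Theorem 3.2.** *Consider a weighted potential CF game with $H$ compact, together with an admissible regularization. Let $E$ be the set of points where $v$ is not differentiable.*

(1) *For every $p$ and every $\varepsilon_n\downarrow0$, we have $v_{\varepsilon_n}(p)\to v(p)$. Every sequence $x_n\in\mathcal S^{\varepsilon_n}(p)$ has cluster points, and they all belong to $\mathcal S(p)$.*

(2) *The set $E$ is covered by countably many DC hypersurfaces. For $p\notin E$, the point $\nabla v(p)$ is the unique viscosity solution of $CF(p)$. It does not depend on the regularization, and*
$$\lim_{\varepsilon\to0}\ \sup_{x\in\mathcal S^\varepsilon(p)}\|x-\nabla v(p)\|=0.$$

(3) *Let $D=\operatorname{diam}H>0$, and let $p$ be uniformly distributed on a closed cube $\mathcal B$ with edges of length $\sigma$ parallel to the axes. Put $\omega(\varepsilon)=\max_{\mathcal B}(v_\varepsilon-v)$. Then $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. For all $\varepsilon,\lambda>0$, all $j$, all $a<b$ and every gauge $\psi$,*
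$$\mathbb E\,U^\varepsilon_{j,a,b}\le\frac{2\,\omega(\varepsilon)}{\sigma\,(b-a)},\tag{3.1}$$
$$\mathbb E\,N^\varepsilon_\lambda\le\frac{8mD\,\omega(\varepsilon)}{\sigma\lambda^2},\tag{3.2}$$
$$\mathbb E\,V^\varepsilon_\psi\le\frac{8mD\,\omega(\varepsilon)}{\sigma}\left(\frac{\psi(D)}{D^2}+2\int_0^D\frac{\psi(s)}{s^3}\,ds\right).\tag{3.3}$$
*Moreover, the right-hand side of* (3.2) *bounds the probability that $\|x-\nabla v(p)\|>\lambda$ for some $\delta\le\varepsilon$ and some $x\in\mathcal S^\delta(p)$.*

**Proof.** (1) By (R₁) and (R₂), $\mathscr P^\varepsilon$ decreases pointwise to $\mathscr P$. Exchanging the infima over $\varepsilon$ and $x$ gives $v_\varepsilon(p)\downarrow v(p)$. Cluster points exist by compactness. They lie in $\mathcal S(p)$, because $\operatorname{cl}\mathscr P$ is lower semicontinuous and
$$\operatorname{cl}\mathscr P(x_n)+\langle p,x_n\rangle\le v_{\varepsilon_n}(p).$$

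(2) The first assertion is Theorem 2.5 applied to $-v$. If $x\in\mathcal S(p)$, then $v(p')\le v(p)+\langle p'-p,x\rangle$ for all $p'$. Hence $\mathcal S(p)=\{\nabla v(p)\}$ for $p\notin E$. The other assertions follow from (1) and compactness.

(3) Dini's theorem gives $\omega(\varepsilon)\to0$.

*Crossings.* Fix all coordinates of $p\in\mathcal B$ except $t=p^{(j)}$, which ranges over an interval $I$ of length $\sigma$. Write $u_\delta(t)=v_\delta(p)$ and define the convex functions
$$g_\delta(s)=\max_{t'\in I}\{u_\delta(t')-t's\},\qquad s\in\mathbb R.$$
For each $s$, the function $\delta\mapsto g_\delta(s)$ is nondecreasing. Its oscillation on $(0,\varepsilon]$ is at most $\omega(\varepsilon)$, since $v\le v_\delta\le v_\varepsilon$.

Let $x\in\mathcal S^\delta(p)$. Then $u_\delta(t')\le u_\delta(t)+(t'-t)x^{(j)}$ for all $t'\in I$, so
$$g_\delta(x^{(j)})+tx^{(j)}=u_\delta(t)\le g_\delta(s)+ts\qquad\text{for all }s.$$
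Thus $x^{(j)}$ minimizes the convex function $s\mapsto g_\delta(s)+ts$. This function is nondecreasing on $[a,b]$ if $x^{(j)}\le a$, and nonincreasing on $[a,b]$ if $x^{(j)}\ge b$. Setting
$$\tau(\delta)=\frac{g_\delta(a)-g_\delta(b)}{b-a},$$
we obtain
$$x^{(j)}\le a\ \Longrightarrow\ \tau(\delta)\le t,\qquad\qquad x^{(j)}\ge b\ \Longrightarrow\ \tau(\delta)\ge t.$$

The function $\tau$ does not depend on $t$. It satisfies the assumptions of Lemma 3.1 with $c=\omega(\varepsilon)/(b-a)$, and $U^\varepsilon_{j,a,b}(p)\le\nu(t)$. Averaging over $t\in I$, and then over the other coordinates, proves (3.1).

*Jumps.* The $j$-th coordinates of the points of $H$ lie in an interval $[c_j,c_j+D]$. Consider the intervals $[c_j+l\lambda/2,\ c_j+(l+1)\lambda/2]$, $l=0,1,\dots$, contained in it. There are at most $2D/\lambda$ of them. Each step of a chain with $\|x_l-x_{l-1}\|\ge\lambda$ crosses one of these intervals completely, in some coordinate.

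A given interval $[a,b]$ in coordinate $j$ is crossed by at most $U^\varepsilon_{j,a,b}(p)$ steps. To see this, delete the points whose $j$-th coordinate is in $(a,b)$, and keep one point from each run of points on the same side. Summing (3.1) over at most $2mD/\lambda$ intervals of length $\lambda/2$ proves (3.2).

*Variation.* For any chain,
$$\sum_l\psi(\|x_l-x_{l-1}\|)=\int_0^D\#\{l:\|x_l-x_{l-1}\|\ge\lambda\}\,\psi'(\lambda)\,d\lambda\le\int_0^DN^\varepsilon_\lambda(p)\,\psi'(\lambda)\,d\lambda.$$
Take the supremum over chains and then the expectation. Estimate (3.3) follows from (3.2), Tonelli's theorem and the identity $\lambda^{-2}=D^{-2}+2\int_\lambda^Ds^{-3}ds$.

Finally, suppose that $p\notin E$ and $\|x-\nabla v(p)\|>\lambda$ for some $x\in\mathcal S^\delta(p)$ with $\delta\le\varepsilon$. By (2), $N^\varepsilon_\lambda(p)\ge1$. The last assertion follows from Markov's inequality. □

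For $\psi(s)=s^r$ with $r>2$, estimate (3.3) reads
$$\mathbb E\,V^\varepsilon_\psi\le\frac{8r}{r-2}\cdot\frac{mD^{r-1}\omega(\varepsilon)}{\sigma}.$$
If $\Pi$ is bounded, then $\omega(\varepsilon)\le\sup\Pi-\inf\Pi$. Hence (3.1)–(3.3) give bounds that hold uniformly over all follower problems and all admissible regularizations, however slowly the values converge. The proof uses only (R₁) and (R₂), so $\mathcal M$ may also be the equilibrium map of several followers.

For tame data, no tilt is needed for existence. The argument is the one known for central paths [5].

**Proposition 3.3.** *In Theorem 3.2, assume that $(\varepsilon,x)\mapsto\mathscr P^\varepsilon(x)$ is definable in an o-minimal expansion of the real field. Then $CF(p)$ has a viscosity solution for every $p$.*

The definability assumption holds, for instance, if $H,Y,K,F,\Pi$ are semialgebraic and $\mathcal R^\varepsilon$ is $\mathcal M^\varepsilon$ or $\widetilde{\mathcal M}^\varepsilon$.

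**Proof.** The map $\varepsilon\mapsto\mathcal S^\varepsilon(p)$ is definable and has nonempty values. By definable choice [4, Chapter 6], it has a definable selection. By the monotonicity theorem [4, Chapter 3], the coordinates of this bounded selection are monotone near $0$, so it converges. Its limit satisfies (V₁) and (V₂) for every sequence, and (V₃) holds by Theorem 3.2(1). □

Without a potential, the regularized equilibria may fail to converge for an open set of tilts.

**Example 3.4.** Let $H_1=H_2=[0,1]$, $Y=K(x)=[0,1]^2$ and $\vartheta(s)=2+\sin(1/s)$. Put
$$F(x,y)=x_1\big(y_1+\vartheta(x_1)y_2\big),\qquad L_1=x_1+\max\{0,y_1-\tfrac12\},\qquad L_2=|x_2-y_2|,$$
with $F=0$ when $x_1=0$. All payoffs are continuous and (i)–(iv) hold.

Add $p_ix_i$ to $L_i$, where $|p_i|<1$, and use $\mathcal M^\varepsilon$ with $\varepsilon<1/8$. The pessimistic cost of leader 1 is
$$(1+p_1)x_1+\max\{0,\min\{1,\varepsilon/x_1\}-\tfrac12\}.$$
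It is at least $1/2$ on $[0,\varepsilon]$, decreasing on $[\varepsilon,2\varepsilon]$ and increasing on $[2\varepsilon,1]$. Its value at $2\varepsilon$ is less than $1/2$, so $x_1=2\varepsilon$ is its unique minimizer.

At this point $y_2$ ranges over $[0,1/(2\vartheta(2\varepsilon))]$, and the unique best reply of leader 2 is the midpoint. The unique regularized equilibrium is therefore $\big(2\varepsilon,\,1/(4\vartheta(2\varepsilon))\big)$. Its second coordinate oscillates between $1/12$ and $1/4$ as $\varepsilon\to0$, for every $p\in(-1,1)^2$. □

## 4. Optimality of the exceptional set and of the variation bounds

We first show that the class of exceptional sets cannot be reduced, even under (i)–(vi).

**Theorem 4.1.** *Let $H=[-1,1]^m$, and let $Z\subset\mathbb R^m$ be covered by countably many DC hypersurfaces. There is an elementary game such that $CF(p)$ has no viscosity solution for any $p\in Z$.*

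**Proof.** By Theorem 2.5, some finite convex function $c$ is non-differentiable at every point of $-Z$. For each $n\geq1$, choose $\kappa_n>0$ such that $\partial(\kappa_nc)(q)\subseteq H$ for $\|q\|<n$. Choose also $M_n$ such that $\|q\|_1-M_n\le\kappa_nc(q)$ for $\|q\|<n$. Denoting convex conjugates by an asterisk, put
$$f_n=\min\{(\kappa_nc)^*,M_n\}\ \text{ on }H,\qquad u_n(q)=\sup_{x\in H}\{\langle q,x\rangle-f_n(x)\}.$$
Then $f_n$ is bounded and $u_n$ is convex. Moreover, $u_n(q)=\kappa_nc(q)$ for $\|q\|<n$, and $|u_n(q)-\|q\|_1|\le\sup_H|f_n|$ for all $q$.

Take $\alpha_n>0$ with $\sum\alpha_n=1$ and $\sum\alpha_n\sup_H|f_n|<\infty$. The convex function $u=\sum\alpha_nu_n$ is non-differentiable at every point of $-Z$, and $u-\|\cdot\|_1$ is bounded. Consequently $f=u^*$ is lower semicontinuous, bounded on $H$ and infinite outside $H$. By [15, Theorems 23.5 and 25.1], the set of minimizers of $f+\langle p,\cdot\rangle$ is $\partial u(-p)$, and it has more than one point for $p\in Z$.

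Let $(d_n)_{n\ge0}$ run periodically through the vectors $\pm e_1,\dots,\pm e_m$. Define $w:[0,1]\to\mathbb R^m$ by $w(0)=0$, $w(2^{-n})=2^{-n}d_n/3$ and affine interpolation. It is $1$-Lipschitz for $\|\cdot\|_1$. Hence
$$\Pi(x,y)=f(x)+y+\langle w(y),x\rangle$$
defines an elementary game.

Let $p\in Z$, and choose minimizers $x,x'$ of $f+\langle p,\cdot\rangle$ and an index $j$ with $x^{(j)}<x'^{(j)}$. If $d_n=e_j$, comparison with $x$ shows that every $z\in\mathcal S^{2^{-n}}(p)$ has $z^{(j)}\le x^{(j)}$. If $d_n=-e_j$, comparison with $x'$ gives $z^{(j)}\ge x'^{(j)}$. No point satisfies (V₁) and (V₂) along both sequences of tolerances. □

The optimality of (3.3) rests on a recursive construction in the plane.

A *cap* is a triangle $T$ with vertices $A,C,B$ of strictly increasing abscissas, such that $C$ lies strictly below the line $AB$. Its area is $|T|$ and its horizontal width is $\rho(T)$. Let $J(T)$ be the open interval between the slopes of $AC$ and $CB$.

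A *filling* of $T$ is a finite sequence $P_0=A,\ P_1=B,\ P_2,\dots,P_N=C$ of points of $T$. For $1\le n\le N$, let $\xi_n(q)$ be the abscissa of the point $(s,z)$ that minimizes $z-qs$ among $P_0,\dots,P_n$. This point is unique for all but finitely many $q$. Given a gauge $\psi$, set
$$W(q)=\max_{1\le n_0<\dots<n_r\le N}\ \sum_{l=1}^r\psi\big(|\xi_{n_l}(q)-\xi_{n_{l-1}}(q)|\big),\qquad Q(T)=\sup_{\text{fillings}}\int_{J(T)}W(q)\,dq.$$
Each $W$ is a step function.

**Lemma 4.2.** *If $\int_0^1\psi(s)s^{-3}ds=\infty$, then $Q(T)=\infty$ for every cap $T$.*

**Proof.** Put $\theta(s)=\psi(s/2)/(s/2)$. This function is positive, continuous and nondecreasing on $(0,\infty)$, and $\int_0^1\theta(s)s^{-2}ds=\infty$.

*Step 1: a recursive inequality.* Translations, vertical shears and reflection in a vertical line preserve $Q$, area and width. We may therefore assume that
$$A=(0,0),\qquad B=(\rho,0),\qquad C=(a,-d),\qquad \rho/2\le a<\rho,\quad d=2|T|/\rho.$$
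Fix $n\ge2$ and put $A_l=(l/n)C$ for $1\le l\le n$. For $1\le l<n$, let
$$C_l=A_l+\frac{B}{l+1}=\frac l{l+1}A_{l+1}+\frac1{l+1}B.$$
The triangle $T_l$ with vertices $A_l,C_l,B$ is a cap contained in $T$. Its side $A_lC_l$ is horizontal, and
$$J(T_l)\subseteq J(T)\cap(0,\infty),\qquad |T_l|=\frac l{l+1}\cdot\frac{|T|}n,\qquad \Big(1-\frac ln\Big)\rho\le\rho(T_l)\le\rho.$$

Take any fillings of the caps $T_l$, with associated functions $W_l$. Form a filling of $T$ as follows. Start with $A,B$. For $l=1,\dots,n-1$ in turn, list $A_l$ and then the filling of $T_l$ without its first two points. End with $A_n=C$.

Let $q\in J(T_l)$, so that $q>0$. All points listed up to $A_l$ lie in the triangle $AA_lB$. On that triangle, $z-qs$ is minimized at $A_l$ or $B$, since its value at $A_l$ is smaller than at $A$. Thus, during the $l$-th block, the minimizers are those of the filling of $T_l$. The blocks are disjoint, so, apart from finitely many $q$,
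$$W(q)\ge\sum_lW_l(q)\,\mathbf 1_{J(T_l)}(q)\qquad\text{for }q>0.$$

The negative slopes give an additional contribution. For $q\in(-d/a,0)\subset J(T)$, the first minimizer is $A$ and the last is $C$, so $W(q)\ge\psi(a)$. Since $\psi(a)/a\ge\theta(\rho)$, integrating and optimizing over the fillings gives
$$\frac{Q(T)}{|T|}\ge\frac{2\theta(\rho)}{\rho}+\frac1n\sum_{l=1}^{n-1}\frac l{l+1}\,\frac{Q(T_l)}{|T_l|}.\tag{4.1}$$

*Step 2: solving the inequality.* Fix $0<\eta<\rho_0$. Put $\Gamma(\rho)=0$ for $\rho<\eta$, and
$$\Gamma(\rho)=\frac{\theta(\rho)}\rho+\int_\eta^\rho\frac{\theta(s)}{s^2}\,ds\qquad\text{for }\rho\ge\eta.$$
The function $\Gamma$ is nondecreasing, because $\Gamma(\rho')-\Gamma(\rho)\ge(\theta(\rho')-\theta(\rho))/\rho'$ for $\eta\le\rho<\rho'$. On $(\eta,\infty)$ it is the derivative of $\rho\mapsto\rho\int_\eta^\rho\theta(s)s^{-2}ds$. Hence
$$\frac1\rho\int_0^\rho\Gamma(s)\,ds=\Gamma(\rho)-\frac{\theta(\rho)}\rho\qquad\text{for }\rho\ge\eta.\tag{4.2}$$

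Let $c\in[0,\Gamma(\rho_0)]$ be the least nonnegative number such that
$$Q(T)/|T|\ge\Gamma(\rho(T))-c\qquad\text{for all caps with }\rho(T)\le\rho_0.$$
Consider a cap of width $\rho\in[\eta,\rho_0]$. Insert $Q(T_l)/|T_l|\ge\Gamma((1-l/n)\rho)-c$ in (4.1) and let $n\to\infty$. Since $\Gamma$ is bounded and monotone on $[0,\rho]$, the Riemann sums converge, and (4.2) gives
$$\frac{Q(T)}{|T|}\ge\frac{2\theta(\rho)}\rho+\frac1\rho\int_0^\rho\Gamma(s)\,ds-c\ge\Gamma(\rho)-c+\frac{\theta(\eta)}{\rho_0}.$$
For caps of width less than $\eta$, we have $Q(T)/|T|\ge0=\Gamma(\rho(T))$.

Minimality of $c$ now gives $c\le\max\{0,\,c-\theta(\eta)/\rho_0\}$, so $c=0$. Therefore $Q(T)\ge|T|\int_\eta^{\rho(T)}\theta(s)s^{-2}ds$ whenever $\eta\le\rho(T)\le\rho_0$. As $\rho_0$ is arbitrary, letting $\eta\to0$ finishes the proof. □

**Theorem 4.3.** *Let $k=2$ and $H_1=H_2=[-2,2]$, and let $p$ be uniform on $[-1,1]^2$.*

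(1) *For every gauge with $\int_0^1\psi(s)s^{-3}ds=\infty$, there is an elementary game such that $\mathbb E\,V^\varepsilon_\psi=\infty$ for all $\varepsilon>0$.*

(2) *For $\psi(s)=s^2$, there is an elementary game such that, almost surely, $V^\varepsilon_\psi(p)=\infty$ for all $\varepsilon>0$.*

*In both cases $\Pi$ is continuous and convex in $x$.*

**Proof.** *Layers.* Let $T_*$ be the cap with vertices $(-1,0),(0,-1),(1,0)$, so that $J(T_*)=(-1,1)$. Fix a filling $P_0,\dots,P_N$ of $T_*$, a scale $\lambda\in(0,1/2]$, a height $\gamma$ and a shift $\zeta$. For $c\in\zeta+2\lambda\mathbb Z$, define
$$\Phi_c(s,z)=\Big(c+\lambda s,\ \gamma+\tfrac12c^2+c\lambda s+\lambda^2\big(z+\tfrac12\big)\Big).$$
The cap $\Phi_c(T_*)$ is bounded by a chord of the parabola $z=\gamma+s^2/2$ and by the tangents at its endpoints, whose abscissas are $c\pm\lambda$. It lies within vertical distance $\lambda^2/2$ of the parabola.

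For $1\le n\le N$, define $g_n:\mathbb R\to\mathbb R$ as follows. Over $[c-\lambda,c+\lambda]$, its graph is the lower boundary of the convex hull of $\Phi_c(P_0),\dots,\Phi_c(P_n)$. The pieces join continuously, and the slopes of this piece lie in $[c-\lambda,c+\lambda]$. Hence $g_n$ is convex, and
$$\gamma+\frac{\lambda^2}2\ge g_1(s)-\frac{s^2}2\ge\dots\ge g_N(s)-\frac{s^2}2\ge\gamma-\frac{\lambda^2}2.$$
We call $(g_1,\dots,g_N)$ a *layer* of thickness $\lambda^2$.

For all but finitely many $q\in(c-\lambda,c+\lambda)$, the unique minimizer of $g_n(s)-qs$ is $c+\lambda\xi_n((q-c)/\lambda)$. It lies in $[-2,2]$ when $|q|\le1$. The $\psi$-variation of these minimizers along the layer is $W((q-c)/\lambda)$, where $W$ is computed for the chosen filling of $T_*$ with the gauge $s\mapsto\psi(\lambda s)$.

*From layers to a game.* Take a sequence of layers with summable thicknesses. Choose their heights so that the intervals $[\gamma-\lambda^2/2,\gamma+\lambda^2/2]$ are adjacent and descend to $0$. Listing all their functions in order gives convex functions $G_0\ge G_1\ge\cdots$ converging uniformly to $s^2/2$. Define
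$$\Pi(x,2^{-n})=G_n(x_1)+x_2^2,\qquad\Pi(x,0)=\tfrac12x_1^2+x_2^2,$$
and interpolate affinely in $y$. This is an elementary game, and $\Pi$ is continuous and convex in $x$.

Chains in successive layers can be concatenated. Thus, for each $\varepsilon$ and almost every $p\in[-1,1]^2$, $V^\varepsilon_\psi(p)$ is at least the sum of the variations at $q=-p_1$ of all layers from some index on. That index depends only on $\varepsilon$.

(1) For the $r$-th layer, $r\ge1$, take $\lambda=2^{-r}$ and $\zeta=0$. Lemma 4.2, applied to the gauge $s\mapsto\psi(\lambda s)$, gives a filling with $\lambda\int_{-1}^1W\ge1$. The variation of this layer then has integral at least $1$ over $q\in(-\lambda,\lambda)$. Every tail of the sequence of layers therefore has infinite expected variation.

(2) Fix $r\ge1$. Lemma 4.2 gives a filling of $T_*$ with $\frac12\int_{-1}^1W\ge2\cdot4^r$ for the gauge $s^2$. Extend $W$ from $(-1,1)$ with period $2$. Since it is a step function, for $n$ large enough,
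$$\frac1n\sum_{l=1}^nW\Big(t-\frac{2l}n\Big)\ge4^r$$
for all $t$ outside a countable set.

Use this filling in $n$ layers with $\lambda^2=4^{-r}/n$ and shifts $\zeta=2l\lambda/n$, $l=1,\dots,n$. Their total thickness is $4^{-r}$. For almost every $q\in[-1,1]$, their quadratic variations add up to
$$\lambda^2\sum_{l=1}^nW\Big(\frac q\lambda-\frac{2l}n\Big)\ge1.$$
Stack these groups of layers for $r=1,2,\dots$. For almost every $q$, every tail has infinite quadratic variation. □

Together, Theorems 3.2 and 4.3 show that a gauge $\psi$ has finite expected variation for every admissible regularization of every weighted potential CF game if and only if $\int_0^1\psi(s)s^{-3}ds<\infty$. They also show that the $r$-variation, $r\ge1$, is almost surely finite in all such games if and only if $r>2$. For a general gauge, we have proved that the integral condition is necessary for finite expectation; we do not decide whether it is necessary for almost sure finiteness.
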